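# A Short Proof of the Slack Bounds for Linear Rewards in Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward that is linear in fixed features may be unable to respect even the unanimous preferences of its annotators. Nasipuri, Ray Chowdhury and Roy (2026) repair this by adding a slack to the reward of each candidate. Their main theorem bounds, from above and below, the total slack needed to enforce the social choice axioms with margin $\eta$ on $m$ candidates. We give a shorter proof of the whole theorem. Both upper bounds are substitutions into one inequality, and the lower bound comes from equally spaced points on a line. A single pairing of the candidates produces the factor $\lfloor m^2/4\rfloor$ in all three bounds. The proof also raises the lower bound from $\frac{\eta}{2}\lfloor m^2/4\rfloor$ to $(\eta-\delta)\lfloor m^2/4\rfloor$ for arbitrarily small $\delta>0$, which determines the leading constant. We include a short proof of their companion theorem that the relaxed reward satisfies the axioms.

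## 1 Introduction

Aligning a language model with human feedback requires turning the comparisons of many annotators into one reward. This is an aggregation problem, and the axioms of social choice say what a reasonable answer should do. For instance, a response that every annotator prefers to another should receive the higher reward. Ge et al. (2024) proved that the usual ways of fitting a linear reward can fail this test.

Nasipuri et al. (2026) enforce the axioms by correcting the linear reward, and they bound the size of the correction. This note asks how little is needed to prove their bounds.

### 1.1 The Relaxed Linear Model (Nasipuri et al., 2026)

There is a set $\mathcal C$ of $m$ *candidates*, with distinct feature vectors $x_a\in\mathbb R^d$. Each of $n$ *voters* ranks $\mathcal C$ strictly, and the list of rankings is the *profile*. A parameter $\theta\in\mathbb R^d$ and a *slack* $\varepsilon\in\mathbb R^m$ define the reward

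$$r_{\theta,\varepsilon}(a)=\langle\theta,x_a\rangle+\varepsilon_a .$$

The *total slack* is $\|\varepsilon\|_1$. Linear rewards are those with $\varepsilon=0$, and they do not always suffice.

**Example 1.** Place $a,b,c,e$ at consecutive corners of a square. Every linear reward satisfies $r(a)+r(c)=r(b)+r(e)$. Hence none agrees with the ranking $a\succ c\succ b\succ e$.

### 1.2 Our Contributions

The main theorem of Nasipuri et al. is their bound on the total slack (Theorem 2). It accompanies their guarantee that the axioms hold (Theorem 1). We keep their numbering and prove both from the definitions.

(i) We prove one inequality that bounds the optimal slack in terms of the margin shortfalls of an arbitrary admissible $\theta$. Substituting $\theta=0$ gives the first upper bound, and substituting the optimal $\theta$ gives the second.

(ii) We pair candidates at a fixed distance in the ranking. The factor $\lfloor m^2/4\rfloor$ then appears as $\lfloor m/2\rfloor$ pairs times $\lceil m/2\rceil$ steps. This one count serves the upper and the lower bounds.

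(iii) We use collinear features for the lower bound, so it needs no estimate of feature norms. The instance exists in every dimension, and its optimal slack can be read off exactly. The gap of a factor $3$ between the earlier bounds becomes a factor arbitrarily close to $1$.

(iv) We deduce Pareto optimality and Condorcet consistency together from one inclusion of sets.

### 1.3 Related Work

Ge et al. (2024) formulate linear social choice and prove that a broad class of convex losses violates Pareto optimality and pairwise majority consistency. Hollender and Kraiczy (2026) extend these failures to polynomial rewards of bounded degree, and recover Pareto optimality under idealized uniform data. Dong et al. (2026) study how the choice of features exposes preference cycles. These works do not consider additive slack.

The closest work is Nasipuri et al. (2026), which contains the only earlier proof of the slack bounds that we know of. That proof is already elementary, and we keep several of its ideas: an equally spaced slack along a topological order, the comparison with $\theta=0$, and a unanimous profile analyzed by pairing high candidates with low ones. Section 4 lists the steps that we remove. Pairing points on opposite sides of a median is the standard way to bound a sum of absolute deviations.

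The set inclusion in (iv) is the classical link between Pareto dominance and covering in a majority graph (Miller, 1980; Brandt et al., 2016). Nasipuri et al. use its out-neighbor form for unanimous pairs.

## 2 Social Choice Axioms

Say that $a$ *beats* $b$ if more than half of the voters rank $a$ above $b$. Such pairs $(a,b)$ form the arc set $\mathcal M$ of the *majority graph*. Let $\mathcal U\subseteq\mathcal M$ consist of the pairs on which all voters agree. A *Condorcet winner* beats every other candidate.

**Definition 1 (The axioms).** A reward $r$ satisfies

- *Pareto optimality* (PO) if $r(a)>r(b)$ for all $(a,b)\in\mathcal U$;
- *pairwise majority consistency* (PMC) if, whenever $\mathcal M$ is acyclic, $r(a)>r(b)$ for all $(a,b)\in\mathcal M$;
- *Condorcet consistency* if any Condorcet winner has strictly the largest reward;
- *majority consistency* if any candidate ranked first by more than half of the voters has strictly the largest reward.

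## 3 Enforcing the Axioms by Linear Programming

No reward can decrease all the way around a cycle, so Nasipuri et al. constrain only an acyclic set $\mathcal P\subseteq\mathcal M$. If $\mathcal M$ is acyclic, then $\mathcal P=\mathcal M$. Otherwise, following Coppersmith et al. (2010), sort the candidates by non-decreasing in-degree, breaking ties arbitrarily, and let $\mathcal P$ consist of the forward arcs. For a margin $\eta>0$, their program is

$$
\begin{aligned}
(\mathsf{LP2})\qquad \min_{\theta,\varepsilon}\quad&\|\varepsilon\|_1\\
\text{subject to}\quad&\varepsilon_a-\varepsilon_b\ \ge\ \eta-\langle\theta,x_a-x_b\rangle\qquad\forall (a,b)\in\mathcal P,\\
&\|\theta\|_\infty\le 1 .
\end{aligned}
$$

We omit the auxiliary variables that linearize $\|\varepsilon\|_1$.

**Theorem 1 (Feasible rewards satisfy the axioms; Nasipuri et al., 2026).** *If $(\theta,\varepsilon)$ is feasible for $\mathsf{LP2}$, then $r_{\theta,\varepsilon}$ satisfies all four axioms of Definition 1.*

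*Proof Sketch.* If $(a,b)$ is unanimous, or if $a$ is a Condorcet winner, then the candidates that beat $a$ form a proper subset of those that beat $b$. So the arc $(a,b)$ points forward and is kept. The full proof is in Appendix A.

## 4 Bounding the Total Slack

Only $\theta$ can be applied to new responses. Nasipuri et al. therefore also penalize, with weight $\lambda\ge0$, the amount by which the linear part falls short of each margin:

$$
\begin{aligned}
(\mathsf{LP3})\qquad \min_{\theta,\varepsilon,u}\quad&\|\varepsilon\|_1+\lambda\|u\|_1\\
\text{subject to}\quad&\varepsilon_a-\varepsilon_b\ \ge\ \eta-\langle\theta,x_a-x_b\rangle&&\forall (a,b)\in\mathcal P,\\
&u_{ab}\ \ge\ \max\{0,\ \eta-\langle\theta,x_a-x_b\rangle\}&&\forall (a,b)\in\mathcal P,\\
&\|\theta\|_\infty\le 1 .
\end{aligned}
$$

The case $\lambda=0$ is equivalent to $\mathsf{LP2}$. Theorem 1 applies for every $\lambda$, since all constraints of $\mathsf{LP2}$ are present. Let $\Delta=\max_{(a,b)\in\mathcal P}\|x_a-x_b\|_2$, with $\Delta=0$ if $\mathcal P$ is empty.

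**Theorem 2 (Upper and lower bounds on the slack).** *For all $\lambda\ge0$, each optimal slack $\varepsilon^*$ of $\mathsf{LP3}$ obeys*

$$\|\varepsilon^*\|_1\le\min\Big\{\eta\big\lfloor\tfrac{m^2}{4}\big\rfloor+\lambda\eta|\mathcal P|,\ \ \big(\eta+\Delta\sqrt d\big)\big\lfloor\tfrac{m^2}{4}\big\rfloor\Big\}.$$

*Conversely, given $m,d\ge1$ and $0<\delta<\eta$, one can choose a profile and distinct features in $\mathbb R^d$ so that every feasible slack obeys*

$$\|\varepsilon\|_1\ge(\eta-\delta)\big\lfloor\tfrac{m^2}{4}\big\rfloor .$$

The choice $\delta=\eta/2$ gives the theorem of Nasipuri et al.

*Proof Sketch.* The cheapest slack that drops by at least $g$ at each step of a ranking costs $g\lfloor m^2/4\rfloor$. Such a slack repairs any $\theta$ whose shortfalls are at most $g$, which gives the upper bounds. If the voters are unanimous and consecutive features differ by $\delta$ in one coordinate, then drops of $\eta-\delta$ are forced. The full proof is in Appendix B.

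**Corollary 1 (The leading constant is sharp).** *The lower-bound instance has $\Delta=(m-1)\delta$, and its optimal total slack equals $(\eta-\delta)\lfloor m^2/4\rfloor$ for every $\lambda\ge0$. In particular, for fixed $m,d,\eta$, the supremum of the value of $\mathsf{LP2}$ over all instances is $\eta\lfloor m^2/4\rfloor$.*

For $m\ge2$, the second upper bound thus exceeds the optimal total slack on these instances by the factor $(\eta+(m-1)\delta\sqrt d)/(\eta-\delta)$. This factor tends to $1$ as $\delta\to0$.

**Comparison with the original proof.** The argument is simpler in three places.

1. *Upper bounds.* Nasipuri et al. introduce an auxiliary optimization problem for each fixed $\theta$, identify the optimal slack with its value, and bound that value. They then build and check a separate feasible point for the other bound. We need no auxiliary problem, and we check feasibility and use optimality once each.

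2. *The factor $\lfloor m^2/4\rfloor$.* They evaluate $\sum_i|\frac{m+1}{2}-i|$ for the upper bounds and $\sum_{i\le m/2}(m+1-2i)$ for the lower bound. Our pairs all contribute the same amount, so one product replaces both sums.

3. *Lower bound.* They place the features on a sphere of radius $\eta/(4\sqrt d)$ and control the linear part by Hölder's inequality, the triangle inequality and a comparison of norms. We use only $\theta_1\ge-1$. Their construction also calls for $m$ distinct unit vectors, so it needs a small repair when $d=1$ and $m\ge3$. Points on a line cover that case as well.

## 5 Discussion and Future Work

The upper bounds use only that $\mathcal P$ is acyclic, so they hold for partial preferences and for any rule that breaks cycles. If $\mathcal P$ splits into separate elections of sizes $m_1,\dots,m_K$, the vector $s$ of Appendix B can be chosen within each election. The same proof then replaces $\lfloor m^2/4\rfloor$ by $\sum_j\lfloor m_j^2/4\rfloor$. For elections with four candidates, as in the real-world experiments of Nasipuri et al., this sum is $m$.

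Corollary 1 settles the coefficient of $\eta\lfloor m^2/4\rfloor$, but it does not show that the terms involving $\lambda$ and $\Delta$ are sharp. What is the exact worst case when both are prescribed?

## References

F. Brandt, C. Geist, and P. Harrenstein. A note on the McKelvey uncovered set and Pareto optimality. *Social Choice and Welfare*, 46(1):81–91, 2016.

D. Coppersmith, L. Fleischer, and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Transactions on Algorithms*, 6(3), 2010.

J. Dong, Y. Yu, and P. Poupart. The representation-rationalizability tradeoff in reward learning. arXiv:2606.00291, 2026.

L. Ge, D. Halpern, E. Micha, A. D. Procaccia, I. Shapira, Y. Vorobeychik, and J. Wu. Axioms for AI alignment from human feedback. *Advances in Neural Information Processing Systems*, 37:80439–80465, 2024.

A. Hollender and S. Kraiczy. Enforcing axioms for AI alignment under loss-based rules. arXiv:2611.13369, 2026.

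N. R. Miller. A new solution set for tournaments and majority voting: Further graph-theoretical approaches to the theory of voting. *American Journal of Political Science*, 24(1):68–96, 1980.

S. Nasipuri, S. Ray Chowdhury, and S. Roy. Axiom satisfiability of linear rewards in alignment. arXiv:2610.06892, 2026.

## A Deferred Proof from Section 3

*Proof of Theorem 1.* Feasibility gives $r_{\theta,\varepsilon}(a)>r_{\theta,\varepsilon}(b)$ for every $(a,b)\in\mathcal P$. This proves PMC, because $\mathcal P=\mathcal M$ when $\mathcal M$ is acyclic.

Suppose that $(a,b)\in\mathcal U$, or that $a$ is a Condorcet winner and $b\ne a$. Then every $c$ that beats $a$ also beats $b$. In the first case, each voter with $c\succ a$ has $c\succ a\succ b$. In the second case, there is no such $c$.

Moreover, $a$ beats $b$ and does not beat itself. So $a$ has strictly smaller in-degree than $b$, and $(a,b)\in\mathcal P$. This proves PO and Condorcet consistency. Majority consistency follows, since the first choice of a majority is a Condorcet winner. ∎

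*Remark.* Nasipuri et al. first write $\mathcal P=\mathcal U\cup(\mathcal M\setminus\mathcal F)$, where $\mathcal F$ is a feedback arc set disjoint from $\mathcal U$. Their proof then fixes $\mathcal F$ by the in-degree rule, as we do, and the argument above shows that this $\mathcal F$ avoids $\mathcal U$. Theorem 1 needs some restriction on $\mathcal F$, since $\mathcal F=\mathcal M\setminus\mathcal U$ can delete the arcs of a Condorcet winner. The proof of Theorem 2 below works for every such $\mathcal F$.

## B Deferred Proofs from Section 4

Put $k=\lfloor m/2\rfloor$, $h=\lceil m/2\rceil$ and $q=kh=\lfloor m^2/4\rfloor$. Define $s\in\mathbb R^m$ by $s_i=h-i$.

**Lemma 1 (Cost of a descending slack).** *Let $g\ge0$. If $z\in\mathbb R^m$ satisfies $z_i-z_{i+1}\ge g$ for all $i<m$, then $\|z\|_1\ge gq$. Equality holds for $z=gs$.*

*Proof.* The $k$ pairs $\{i,i+h\}$ with $1\le i\le k$ are disjoint, and each spans $h$ steps. Hence

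$$\|z\|_1\ \ge\ \sum_{i=1}^{k}(z_i-z_{i+h})\ \ge\ khg .$$

For $z=gs$, every step equals $g$, so the second inequality is tight. The first is tight because $s_i\ge0\ge s_{i+h}$, and the only index that can be unpaired is $h$, where $s_h=0$. ∎

*Proof of Theorem 2.*

**Upper bounds.** Since $\mathcal P$ is acyclic, we can name the candidates $1,\dots,m$ so that $a<b$ for all $(a,b)\in\mathcal P$. Take any $\theta$ with $\|\theta\|_\infty\le1$, and let $g\ge0$ be at least as large as each shortfall

$$u(\theta)_{ab}:=\max\{0,\ \eta-\langle\theta,x_a-x_b\rangle\},\qquad(a,b)\in\mathcal P .$$

The point $(\theta,gs,u(\theta))$ is feasible, because $gs_a-gs_b=g(b-a)\ge g$ on $\mathcal P$. Its total slack is $gq$ by Lemma 1. So every optimum $(\theta^*,\varepsilon^*,u^*)$ satisfies

$$\|\varepsilon^*\|_1\ \le\ gq+\lambda\big(\|u(\theta)\|_1-\|u^*\|_1\big).\tag{1}$$

- At $\theta=0$, every shortfall equals $\eta$. Taking $g=\eta$ gives $\|\varepsilon^*\|_1\le\eta q+\lambda\eta|\mathcal P|$.
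- At $\theta=\theta^*$, the last term is at most $0$, since $0\le u(\theta^*)\le u^*$ coordinatewise. As $\|\theta^*\|_2\le\sqrt d$, the Cauchy–Schwarz inequality permits $g=\eta+\Delta\sqrt d$. This gives $\|\varepsilon^*\|_1\le(\eta+\Delta\sqrt d)q$.

**Lower bound.** Let every voter rank $1\succ2\succ\dots\succ m$, so that $\mathcal P=\{(i,j):i<j\}$. Put $x_i=(i\delta,0,\dots,0)$. The constraint for the pair $(i,i+1)$ gives

$$\varepsilon_i-\varepsilon_{i+1}\ \ge\ \eta+\delta\theta_1\ \ge\ \eta-\delta .$$

By Lemma 1, every feasible slack has $\|\varepsilon\|_1\ge(\eta-\delta)q$. ∎

*Proof of Corollary 1.* In the instance above, $\Delta=\|x_1-x_m\|_2=(m-1)\delta$, and

$$u(\theta)_{ij}=\max\{0,\ \eta+\delta\theta_1(j-i)\}.$$

Over $\|\theta\|_\infty\le1$, all these shortfalls are minimized at $\hat\theta=(-1,0,\dots,0)$, where they are at most $\eta-\delta$. Thus $u(\hat\theta)\le u(\theta^*)\le u^*$, and (1) at $\hat\theta$ gives $\|\varepsilon^*\|_1\le(\eta-\delta)q$. This matches the lower bound.

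Finally, the value of $\mathsf{LP2}$ never exceeds $\eta q$, by Theorem 2 with $\lambda=0$. These instances approach that value as $\delta\to0$. ∎
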